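# Speed Limits for Stein Bridging on Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent-ascent on a bilinear game can be stabilized by changing either the update rule or the objective. Stein Bridging changes the objective. It couples the minimizing player to auxiliary variables through a convex term, the *bridge*, that leaves the saddle point in place. We ask how fast a bridge can make alternating gradient steps converge. Consider an invertible $r\times r$ game with singular values $\sigma_1\le\dots\le\sigma_r$ and step size $\eta$. We allow convex quadratic bridges with any number of auxiliary variables, provided that the gradient step on these variables does not overshoot. We show that 1) no bridge has an asymptotic contraction factor below $1-2\eta\Lambda$, where $\Lambda=\min_k r\sigma_k/k$, and 2) for every $\eta$ below an explicit threshold, a bridge built from the singular value decomposition of the game attains $1-\eta\Lambda/5$. Bridges that treat each singular direction separately, as the original one does, are limited by $\sigma_1$. If they are not anchored at the solution, their optimal factor is $1-\eta\sigma_1/\sqrt3+O(\eta^2)$. Mixing the directions can be faster by a factor of order $r$. On a Gaussian random game, with any prescribed probability below one, it reaches accuracy $\varepsilon$ in $O(r+\log(1/\varepsilon))$ steps, while separable bridges need $\Omega(r\log(1/\varepsilon))$.

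## 1 Introduction

Bilinear games are the standard test for the stability of adversarial training, since plain gradient descent-ascent does not converge on them. Remedies come in two kinds. Some modify the algorithm, through momentum, extrapolation or special step sizes [5, 7, 8]. Others keep the algorithm and add auxiliary variables to the objective [1–4].

Stein Bridging, due to Wu, Gao and Zha [1], is of the second kind. Its auxiliary variables are the parameters of an energy model, which a Stein discrepancy ties to the generator. For a bilinear game with matrix $\mathbf A$, the analysis in [1] models this tie by a quadratic term with matrix $(\mathbf A\mathbf A^\top)^{1/2}$. The term preserves the solution and is designed to make alternating gradient steps converge linearly.

This is one choice among many. One could reweight it, add more auxiliary variables, anchor them to the data, or couple different directions of the game. The known lower bounds for first-order methods [6, 7] do not say how much can be gained, because the bridge is itself a matrix function of $\mathbf A$. We refer to Appendix A for the related literature.

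In this paper, we optimize over all convex quadratic bridges that preserve the saddle point and whose auxiliary step does not overshoot. The best rate is governed by
$$\Lambda=\min_{1\le k\le r}\frac{r\sigma_k}{k},$$
which can be $r$ times larger than the smallest singular value. Our contributions are the following.

i) We prove a lower bound on the contraction factor that does not depend on the number of auxiliary variables (Theorem 1). It implies that the factor is at least $1-2\eta\Lambda$. For bridges that are not anchored at the solution, explicit games attain the bound with equality (Theorem 2). In particular, if such a bridge treats singular directions separately, its best factor is $1-\eta\sigma_1/\sqrt3+O(\eta^2)$.

ii) For every invertible game and every step below an explicit threshold, we construct a bridge with factor at most $1-\eta\Lambda/5$ (Theorem 3). It uses one auxiliary vector, as in [1], and needs no knowledge of the solution. In this range of steps, the optimal rate is therefore known up to a factor of ten.

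iii) For Gaussian random games, whose condition number is of order at least $r$ with high probability, the construction has an asymptotic contraction factor independent of $r$ (Corollary 2). We also show by example that the no-overshoot condition cannot be dropped from the lower bound.

## 2 Background

**Bilinear Game.** We consider $\min_\theta\max_\psi F$ with
$$F(\psi,\theta)=\theta^\top\mathbf A\psi-\mathbf b^\top\theta-\mathbf c^\top\psi ,$$
where $\mathbf A\in\mathbb R^{r\times r}$ is invertible. The saddle point $(\psi^*,\theta^*)$ is unique. The singular values are $0<\sigma_1\le\dots\le\sigma_r$, and $\kappa=\sigma_r/\sigma_1$. Besides $\Lambda$ we use
$$\bar\Lambda=\max_k \frac{r\sigma_k}{k},\qquad \nu=\bar\Lambda/\Lambda .$$
Note that $\sigma_1\le\Lambda\le r\sigma_1$.

**Alternating Updates.** Given an added term $H(\theta,\phi)$, the algorithm of [1, Theorem 3] is
$$
\begin{aligned}
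\psi_{t+1}&=\psi_t+\eta\nabla_\psi F(\psi_t,\theta_t),\\
\phi_{t+1}&=\phi_t-\eta\nabla_\phi H(\theta_t,\phi_t),\\
\theta_{t+1}&=\theta_t-\eta\nabla_\theta F(\psi_{t+1},\theta_t)-\eta\nabla_\theta H(\theta_t,\phi_{t+1}).
\end{aligned}\tag{1}
$$

**Contraction Factor.** For quadratic $H$, the deviation of $(\psi_t,\phi_t,\theta_t)$ from the equilibrium is multiplied by a fixed matrix $\mathbf M$ at each step. Its spectral radius $\varrho$ is the asymptotic contraction factor. The worst-case relative error after $t$ steps is the operator norm $\|\mathbf M^t\|$, which is at least $\varrho^t$.

## 3 Proposed Model: General Bridges

A *bridge* is a convex quadratic function $H(\theta,\phi)$, with $\phi\in\mathbb R^m$ for any $m\ge0$. We require that it be strictly convex in $\phi$ and minimized at $(\theta^*,\phi^*)$ for some $\phi^*$. The last requirement says exactly that $(\psi^*,\phi^*,\theta^*)$ is a stationary point of $F+H$. After moving this point to the origin and dropping a constant,
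$$H(\theta,\phi)=\tfrac12(\phi-\mathbf C\theta)^\top\mathbf B(\phi-\mathbf C\theta)+\tfrac12\theta^\top\mathbf D\theta,\qquad \mathbf B\succ0,\quad\mathbf D\succeq0. \tag{2}$$
The matrices $\mathbf B,\mathbf C,\mathbf D$ may depend on $\mathbf A$ and $\eta$ in any way. We use three further terms.

- The bridge is *neutral* if $\mathbf D=0$, and *anchored* otherwise. A neutral bridge preserves the saddle point for all $\mathbf b$ and $\mathbf c$, so it needs no knowledge of the solution.
- It is *separable* if $H=\sum_jH_j(u_j^\top\theta,\phi_j)$, where the $u_j$ are left singular vectors of $\mathbf A$ and the $\phi_j$ are orthogonal blocks of $\phi$.
- It is *admissible* for the step $\eta$ if $\eta\mathbf B\preceq\mathbf I$. This means that the $\phi$-step does not overshoot the minimizer of $H(\theta_t,\cdot)$.

**Remark 1.** The bridge of [1, Theorem 3] is $\frac\alpha2(\theta+\phi)^\top(\mathbf A\mathbf A^\top)^{1/2}(\theta+\phi)$. It is neutral and separable. The one-dimensional objective of [1, Section 4.2] also contains a term that ties $\phi$ to the data, and it is an anchored bridge.

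**Remark 2.** Every fixed bridge is admissible once $\eta\le1/\|\mathbf B\|$. If $H$ is convex and $C^2$ but not quadratic, the Jacobian of (1) at the equilibrium is the matrix $\mathbf M$ of its second-order Taylor polynomial. When that polynomial is an admissible bridge, our lower bounds apply to the local linear rate.

**Comparison with Existing Works.** Earlier convergence guarantees for auxiliary-variable methods concern particular couplings [1–4]. The lower bounds of [6, 7] concern methods that access $\mathbf A$ through matrix-vector products. Both kinds of results are stated through the extreme singular values. We optimize over the coupling itself, and the answer involves the whole spectrum. Table 1 summarizes the rates.

*Table 1: The gain $(1-\varrho)/\eta$ of admissible bridges for small $\eta$.*

| Bridges | Best gain | Reference |
|---|---|---|
| The bridge of [1], any fixed weight $\alpha$ | at most $\sigma_1/(4\sqrt2)+o(1)$ | Section 5.1 |
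| Neutral and separable | $\sigma_1/\sqrt3+O(\eta)$ | Corollary 1 |
| Neutral | between $\Lambda/5$ and $2\Lambda$ | Theorems 1 and 3 |
| Neutral or anchored | between $\Lambda/5$ and $2\Lambda$ | Theorems 1 and 3 |

## 4 Theoretical Analysis

We first give the limit and its cases of equality, and then a construction that matches it up to a constant. The proofs are in Appendices C and D.

### 4.1 A Speed Limit for All Admissible Bridges

**Theorem 1.** *Suppose that an admissible bridge has $\varrho<1$. Then $\eta\sigma_r<2$. Define $\vartheta_k\in(0,\pi)$ by $2\sin(\vartheta_k/2)=\eta\sigma_k$. For every $k=1,\dots,r$,*
$$\varrho\ \ge\ \cos\vartheta_k-\sin\vartheta_k\cot\gamma_k, \tag{3}$$
*where one may take*
$$\gamma_k=\frac{r\vartheta_k+k\pi}{2r+k}\quad\text{for a neutral bridge},\qquad \gamma_k=\frac{\vartheta_k}2+\frac{k(\pi-\vartheta_k)}{4r}\quad\text{for any bridge}.$$
*Consequently,*
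$$1-\varrho\le\eta\sigma_k\cot\frac{k\pi}{2r+k}+\frac{\eta^2\sigma_k^2}2\quad\text{for a neutral bridge},\qquad 1-\varrho\le2\eta\Lambda\quad\text{for any bridge}. \tag{4}$$

The proof counts angles. Convexity of $H$ forces the characteristic polynomial of $\mathbf M$ to gain a certain phase along the unit circle between $1$ and $e^{i\vartheta_k}$. An eigenvalue can supply much phase only if it lies near that arc, and then it decays slowly. Extra auxiliary variables bring extra eigenvalues, but they raise the required phase by at least as much as those eigenvalues supply. This is why $m$ does not appear in (3).

The neutral bound is exact.

**Theorem 2.** *Let $k$ divide $r$, let $\eta>0$ and let $\varrho_0\in(0,1)$. There are a game and an admissible neutral bridge with $m=k$ such that every eigenvalue of $\mathbf M$ equals $\varrho_0$, and (3) is an equality for this $k$ and the neutral value of $\gamma_k$.*

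Take $k=1$ and $\varrho_0\to1$. A single auxiliary *scalar* then achieves
$$\frac{1-\varrho}{\eta\sigma_1}\to\cot\frac{\pi}{2r+1}\approx\frac{2r}\pi .$$
By (4), no admissible neutral bridge does better on any $r$-dimensional game as $\eta\sigma_1\to0$. The other extreme, $k=r$, settles the separable case.

**Corollary 1.** *Let $\eta\sigma_r<\sqrt2$, and let $\varrho_\triangle$ be the root in $(0,1)$ of $(1-x)^2(2+x)=\eta^2\sigma_1^2$. The smallest factor of an admissible neutral separable bridge is*
$$\varrho_\triangle=1-\eta\sigma_1/\sqrt3+O(\eta^2\sigma_1^2),$$
*and it is attained with $m=r$. If $\sigma_1=\sigma_r$, no admissible neutral bridge does better, separable or not. Moreover, at any step size, every admissible separable bridge, neutral or anchored, has $\varrho\ge1-4/\kappa$.*

### 4.2 Reaching the Limit by Mixing Directions

Theorem 2 uses special spectra. The next result applies to every spectrum.

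**Theorem 3.** *Let $\mathbf A$ be invertible, let $0<\eta\le\Lambda/(5\bar\Lambda^2)$, and put $a=\eta\Lambda/5$. There is an admissible neutral bridge with $m=r$ such that*
$$\varrho\le1-a\qquad\text{and}\qquad\|\mathbf M^t\|\le(26/a)^{3r}(1-a/2)^t\quad\text{for all }t\ge0 .$$

Together with Theorem 1, this shows that the optimal value of $1-\varrho$ lies in $[\eta\Lambda/5,\ 2\eta\Lambda]$ for these step sizes. Anchoring the bridge at the solution, or using more than $r$ auxiliary variables, improves it by at most a constant factor.

The construction is explicit. Let $\mathbf S$ be the $r\times r$ shift matrix and $\mathbf Z=\mathbf I-a(\mathbf I+\mathbf S)$. All eigenvalues of $\mathbf Z$ equal $1-a$. However, the eigenvalues of $2\mathbf I-\mathbf Z-\mathbf Z^\top$ are of order $ak^2/r^2$, so $\mathbf Z$ is compatible with a game whose singular values grow like $k/r$. We choose the bridge so that the spectrum of $\mathbf M$ consists of two copies of that of $\mathbf Z$, together with $r$ real eigenvalues that absorb the mismatch with the actual game.

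## 5 Case Studies

### 5.1 The Original Bridge

For the bridge of [1] with any fixed weight $\alpha>0$, Appendix D.3 shows that
$$\lim_{\eta\to0}\frac{1-\varrho}{\eta}\le\frac{\sigma_1}{4\sqrt2}\approx0.177\,\sigma_1 .$$
The separable optimum $\sigma_1/\sqrt3\approx0.577\,\sigma_1$ is attained in this limit by the rescaled bridge
$$\tfrac1{6\sqrt3}\,(\phi+2\sqrt2\,\theta)^\top(\mathbf A\mathbf A^\top)^{1/2}(\phi+2\sqrt2\,\theta).$$

This also bears on the rate printed in [1, Theorem 3]. That rate is $1\pm\eta(\sigma_r-\sigma_1)+O(\eta^2)$, where the sign depends on which of two conflicting conventions in the text is followed. For $\kappa\ge3$ and small $\eta$, the plus sign gives no contraction. The minus sign contradicts Corollary 1, whether the rate refers to the error or to its square.

### 5.2 Gaussian Random Games

At the largest step allowed in Theorem 3, we have $a=1/(25\nu^2)$. This depends only on how far the singular values are from an arithmetic progression. For Gaussian matrices, $\nu$ is bounded in probability.

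**Corollary 2.** *For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $\mathbf A$ has independent standard Gaussian entries, then with probability at least $1-\delta$:*

*(a) some step size and admissible neutral bridge have $\varrho\le1-1/C_\delta$, and $\|\mathbf M^t\|\le\varepsilon$ for all $\varepsilon\in(0,1)$ and $t\ge C_\delta(r+\log(1/\varepsilon))$;*

*(b) every admissible separable bridge, at every step size, has $\varrho\ge1-C_\delta/r$. For $r\ge2C_\delta$, it therefore needs at least $r\log(1/\varepsilon)/(2C_\delta)$ steps to reach $\|\mathbf M^t\|\le\varepsilon$.*

### 5.3 Further Discussions

**Overshooting.** Theorem 1 is false without admissibility.

**Proposition 1.** *Let $r=1$, $\delta\in(0,1)$ and $\eta^2\sigma_1^2=\frac29\delta^3(12-5\delta)$. There is a neutral bridge with $m=2$ and $\eta\|\mathbf B\|=3/2$ such that $\varrho=1-\delta$.*

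Here $1-\varrho$ is of order $(\eta\sigma_1)^{2/3}$, which is much larger than $\eta\sigma_1$ for small steps.

**Damped Oscillators.** For a fixed bridge, $(\mathbf M-\mathbf I)/\eta$ converges to the generator of the gradient flow as $\eta\to0$. With $m=0$, this flow is $\ddot\theta+\mathbf D\dot\theta+\mathbf A\mathbf A^\top\theta=0$. Theorem 1 thus implies that no positive semidefinite damping matrix gives a decay rate above $\min_k\sigma_k\cot(k\pi/4r)$. This can be far below the geometric mean of the $\sigma_k$, which is the limit studied by Freitas and Lancaster [10].

## 6 Conclusions and Discussions

For admissible quadratic bridges and small steps, the best convergence rate on a bilinear game is of order $\eta\Lambda$. Separable bridges, including the original one, are held back by the smallest singular value. Among neutral separable bridges, the optimal constant is $1/\sqrt3$. A bridge that mixes singular directions can gain a further factor of order $r$.

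**Limitations.** Like $(\mathbf A\mathbf A^\top)^{1/2}$, our bridges are computed from the singular value decomposition of $\mathbf A$. The results describe what an objective can do for gradient dynamics, and they do not give a cheaper solver for linear systems. Theorem 3 requires $\eta\le\Lambda/(5\bar\Lambda^2)$, and we have not determined the optimal rate for general games at larger steps or with overshooting. Its finite-time bound has a prefactor exponential in $r$, which causes the additive term $r$ in Corollary 2. We do not claim that these bridges arise from a particular energy model and kernel, and we do not treat gradient noise.

**Potential Societal Impacts.** The results are mathematical, and we foresee no direct societal effect.

## Appendix A. Literature Reviews

### A.1 Auxiliary Variables in Min-Max Problems

Besides Stein Bridging, couplings proportional to $\|\theta-\phi\|^2$ appear in smoothed descent-ascent [4] and in the separable regularization of You and Mallada [2]. Dissipative descent-ascent [3] attaches such a term to both players. On bilinear games it contracts the squared distance at the rate $1-1/(4\kappa^2)$. A recent work [9] adds damping and cross-coupling through a feedback controller. These papers analyze given designs, and they do not bound what all designs can achieve.

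### A.2 Optimal Rates on Bilinear Games

Zhang and Yu [5] optimize the parameters of several standard methods. For first-order methods, the complexity is of order $\kappa\log(1/\varepsilon)$ [6, 7], which descent-ascent also attains with negative step sizes [8]. Corollary 2 is consistent with those lower bounds, since our bridge uses the whole matrix.

### A.3 Optimal Damping and Matrix Analysis

The closest mathematical precedent that we know is [10], which optimizes a symmetric damping matrix for a system of oscillators without auxiliary variables. Coalescing roots, as in Theorem 2, are a familiar feature of root optimization [11]. We also borrow two classical tools. Lemma 2 is a form of the monotonicity of matrix phases under compression; see [13]. The identity (10) is modelled on the symmetric factorization of self-adjoint matrix polynomials [12], where eigenvalue counting arguments like that of Lemma 4 are also standard.

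## Appendix B. Background for Phases

For $|\zeta|<1$, let $\Theta(t,\zeta)=t+\arg(1-\zeta e^{-it})$, with the principal argument. This is a continuous argument of $e^{it}-\zeta$. For real $x\in(-1,1)$ and $t\in(0,\pi)$, we have $\Theta(t,x)\in(0,\pi)$ and
$$x=\cos t-\sin t\,\cot\Theta(t,x). \tag{5}$$
In particular, $\Theta(t,x)$ increases with $x$.

**Lemma 1.** *If $|\zeta|\le\varrho<1$ and $t\in(0,\pi)$, then $\Theta(t,\zeta)+\Theta(t,\bar\zeta)\le2\Theta(t,\varrho)$. Also $\partial_t\Theta>1/2$.*

*Proof.* Write $\zeta=se^{i\beta}$, and let $p(u)=(1-s^2)/(1-2s\cos u+s^2)$ be the Poisson kernel. Then
$$\partial_t\Theta(t,\zeta)=\operatorname{Re}\frac1{1-\zeta e^{-it}}=\frac12+\frac12\,p(t-\beta).$$
Since $\Theta(0,\zeta)+\Theta(0,\bar\zeta)=0$,
$$\Theta(t,\zeta)+\Theta(t,\bar\zeta)=t+\frac12\int_{-t}^tp(u-\beta)\,du .$$
The kernel is even, periodic and nonincreasing on $[0,\pi]$, so the integral is largest at $\beta=0$. The sum is thus at most $2\Theta(t,s)\le2\Theta(t,\varrho)$. ∎

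Call a complex matrix $\mathbf W$ *dissipative* if $(\mathbf W-\mathbf W^*)/2i\succeq0$. The eigenvalues of an invertible dissipative matrix have arguments in $[0,\pi]$. Let $\operatorname{Arg}\mathbf W$ be the sum of these arguments. It is a continuous function on such matrices, and it is an argument of $\det\mathbf W$.

**Lemma 2.** *Let $\mathbf W$ be dissipative and invertible, and let $\mathbf W_{11}$ be an invertible compression of it to a subspace. The Schur complement $\mathbf W/\mathbf W_{11}$ is dissipative and invertible, and*
$$\operatorname{Arg}\mathbf W=\operatorname{Arg}\mathbf W_{11}+\operatorname{Arg}(\mathbf W/\mathbf W_{11})\ \ge\ \operatorname{Arg}\mathbf W_{11}.$$

*Proof.* For $y=(-\mathbf W_{11}^{-1}\mathbf W_{12}x,\ x)$ we have $y^*\mathbf Wy=x^*(\mathbf W/\mathbf W_{11})x$, so the complement is dissipative. The determinant formula shows that it is invertible and that the identity holds modulo $2\pi$. Now replace $\mathbf W$ by $\mathbf W+is\mathbf I$ with $s\ge0$. All three terms are continuous in $s$. As $s\to\infty$, each tends to $\pi/2$ times the size of its matrix. The multiple of $2\pi$ is therefore zero. ∎

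## Appendix C. Proofs of Results in Section 4.1

Replacing $(F,H)$ by $(\eta F,\eta H)$, we assume $\eta=1$, except in Appendix D.3. Put $\mathbf K=\mathbf A\mathbf A^\top$, $\mathbf Q=\mathbf I-\mathbf B$ and $\chi(z)=\det(z\mathbf I-\mathbf M)$.

### C.1 The Characteristic Polynomial

**Lemma 3.** *We have $\chi(z)=\det(z\mathbf I-\mathbf Q)\det\mathbf T(z)$, where*
$$\mathbf T(z)=(z-1)^2\mathbf I+(z-1)\mathbf D+z\mathbf K+(z-1)^2\,\mathbf C^\top\mathbf B\mathbf Q(z\mathbf I-\mathbf Q)^{-1}\mathbf C .$$

*Proof.* The second line of (1) gives $\phi_{t+1}-\mathbf C\theta_t=\mathbf Q(\phi_t-\mathbf C\theta_t)$. In the order $(\psi,\phi,\theta)$,
$$\mathbf M=\begin{pmatrix}\mathbf I&0&\mathbf A^\top\\0&\mathbf Q&\mathbf B\mathbf C\\-\mathbf A&\mathbf C^\top\mathbf B\mathbf Q&\mathbf I-\mathbf K-\mathbf D-\mathbf C^\top\mathbf B\mathbf Q\mathbf C\end{pmatrix}. \tag{6}$$
Eliminate the first two blocks of $z\mathbf I-\mathbf M$, and use $\mathbf I-(z\mathbf I-\mathbf Q)^{-1}\mathbf B=(z-1)(z\mathbf I-\mathbf Q)^{-1}$. The Schur complement is $\mathbf T(z)/(z-1)$. ∎

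For an admissible bridge, $0\preceq\mathbf Q\prec\mathbf I$. Then $\mathbf E=(\mathbf B\mathbf Q)^{1/2}\mathbf C$ is real, and the last term of $\mathbf T$ equals $(z-1)^2\mathbf E^\top(z\mathbf I-\mathbf Q)^{-1}\mathbf E$. Conversely, any symmetric $\mathbf Q$ with $0\prec\mathbf Q\prec\mathbf I$ and any real $\mathbf E$ define an admissible neutral bridge, through $\mathbf B=\mathbf I-\mathbf Q$ and $\mathbf C=(\mathbf B\mathbf Q)^{-1/2}\mathbf E$.

**Lemma 4.** *Let the bridge be admissible with $\varrho<1$, and let $q_1\le\dots\le q_m$ be the eigenvalues of $\mathbf Q$. Then $\mathbf K\prec4\mathbf I$. Moreover, the roots of $\chi$, counted with multiplicity, include real numbers $\zeta_1,\dots,\zeta_m$ with $\zeta_l\le q_l$.*

*Proof.* For real $x$, consider the symmetric matrix
$$\mathbf Y(x)=\begin{pmatrix}(x-1)^2\mathbf I+(x-1)\mathbf D+x\mathbf K&(x-1)\mathbf E^\top\\(x-1)\mathbf E&\mathbf Q-x\mathbf I\end{pmatrix}.$$
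The Schur complement of its lower block is $\mathbf T(x)$, so $\det\mathbf Y=(-1)^m\chi$. As $x\to-\infty$ we have $\mathbf T(x)=x^2\mathbf I+O(|x|)$, and hence $\mathbf Y(x)\succ0$. Since $\chi$ has no root in $(-\infty,-1]$, also $\mathbf Y(-1)\succ0$. Its upper block gives $\mathbf K\prec4\mathbf I$.

Let $y_1(x)\le y_2(x)\le\cdots$ be the eigenvalues of $\mathbf Y(x)$. The form $\mathbf Y(q_l)$ is nonpositive on the span of the first $l$ eigenvectors of $\mathbf Q$, so $y_l(q_l)\le0$. By continuity, $y_l$ has a zero $\zeta_l\le q_l$. If $j$ of the $\zeta_l$ coincide, then $\mathbf Y$ has nullity at least $j$ at that point, and $\det\mathbf Y$ vanishes there to order at least $j$. ∎

### C.2 Proof of Theorem 1

Lemma 4 gives $\sigma_r<2$. Let $z_1,\dots,z_{2r+m}$ be the roots of $\chi$. For $t\in[0,\pi)$, put $\omega=2\sin(t/2)$ and
$$\mathbf W(t)=\begin{pmatrix}\mathbf K-\omega^2\mathbf I+(1-e^{-it})\mathbf D&\omega\mathbf E^\top\\\omega\mathbf E&e^{it}\mathbf I-\mathbf Q\end{pmatrix}.$$
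This matrix is dissipative. Since $(e^{it}-1)^2=-\omega^2e^{it}$, Lemma 3 gives $\det\mathbf W(t)=e^{-irt}\chi(e^{it})\ne0$. Also $\mathbf W(0)\succ0$. Two continuous arguments of the same function that agree at $t=0$ agree everywhere, so
$$\sum_j\Theta(t,z_j)=rt+\operatorname{Arg}\mathbf W(t). \tag{7}$$

Fix $k$ and $t\in(\vartheta_k,\pi)$. Let $\mathcal U$ be the span of $k$ eigenvectors of $\mathbf K$ with eigenvalues $\sigma_1^2,\dots,\sigma_k^2$. Then $\mathbf K-\omega^2\mathbf I$ is negative definite on $\mathcal U$.

*Neutral bridges.* Let $\mathcal V=(\mathbf E\,\mathcal U)^\perp\subset\mathbb R^m$, which has dimension $m'\ge m-k$. The compression of $\mathbf W(t)$ to $\mathcal U\oplus\mathcal V$ is block diagonal. Its first block has $k$ negative eigenvalues. Its second block has eigenvalues $e^{it}-q'_l$, where $q_1'\le\dots\le q'_{m'}$ are the eigenvalues of the compression of $\mathbf Q$ to $\mathcal V$. Cauchy interlacing and Lemma 4 give $q_l'\ge q_l\ge\zeta_l$. By Lemma 2,
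$$\operatorname{Arg}\mathbf W(t)\ge k\pi+\sum_{l\le m'}\Theta(t,\zeta_l).$$
Insert this in (7) and cancel the roots $\zeta_1,\dots,\zeta_{m'}$. At most $2r+k$ roots remain, and they are closed under conjugation. Lemma 1 yields
$$(2r+k)\,\Theta(t,\varrho)\ge rt+k\pi . \tag{8}$$

*Arbitrary bridges.* Compress $\mathbf W(t)$ to $\mathcal U\oplus\mathbb R^m$, and take the Schur complement of $e^{it}\mathbf I-\mathbf Q$. At any nonzero complex vector, the quadratic form of this complement is a sum of

- a negative number,
- a nonnegative multiple of $1-e^{-it}$, and
- nonnegative multiples of the numbers $-1/(e^{it}-q_l)$.

We have $\arg(1-e^{-it})=(\pi-t)/2$. Since $q_l<1$, we also have $\Theta(t,q_l)<(\pi+t)/2$. All the terms therefore lie in the sector of arguments $[(\pi-t)/2,\pi]$, which is convex and contains no line. So the $k$ eigenvalues of the complement are nonzero and lie in this sector. Applying Lemma 2 twice, and then Lemma 4,
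$$\operatorname{Arg}\mathbf W(t)\ge\frac{k(\pi-t)}2+\sum_{l\le m}\Theta(t,\zeta_l).$$
This time all $m$ roots $\zeta_l$ cancel in (7), and Lemma 1 gives
$$2r\,\Theta(t,\varrho)\ge rt+\frac{k(\pi-t)}2 . \tag{9}$$

*Conclusion.* Let $t\downarrow\vartheta_k$ in (8) and (9). In both cases $\Theta(\vartheta_k,\varrho)\ge\gamma_k$, which is (3) by (5).

For (4), use $1-\cos\vartheta_k=\sigma_k^2/2$ and $\sin\vartheta_k\le\sigma_k$. In the neutral case $\gamma_k\ge k\pi/(2r+k)$, which gives the first bound. In general $\gamma_k\ge k\pi/(4r)$, so
$$1-\varrho\le\sigma_k\cot\frac{k\pi}{4r}+\frac{\sigma_k^2}2\le\frac4\pi\cdot\frac{r\sigma_k}k+\frac{\sigma_k^2}2 .$$
If $\Lambda\ge1/2$, the second bound in (4) is trivial. Otherwise, choose $k$ with $r\sigma_k/k=\Lambda$. Then $\sigma_k\le\Lambda<1/2$, and $1-\varrho\le(4/\pi+1/4)\Lambda\le2\Lambda$. ∎

### C.3 Proof of Theorem 2

Let $n=r/k$. We build an $n$-dimensional game with one auxiliary scalar, and then take $k$ copies of it.

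By Lemma 1, the function $f(t)=(2n+1)\Theta(t,\varrho_0)-nt$ increases strictly from $0$ to $(n+1)\pi$ on $[0,\pi]$. For $j=1,\dots,n$, define $t_j$ by $f(t_j)=j\pi$, and put $\tau_j=4\sin^2(t_j/2)$. Choose $\mathbf A=\operatorname{diag}(\sqrt{\tau_j})$, $\mathbf Q=q$ and $\mathbf E=(e_1,\dots,e_n)$, where
$$e_j^2=\frac{|e^{it_j}-\varrho_0|^{2n+1}}{\tau_j\prod_{l\ne j}|\tau_l-\tau_j|},\qquad 1-q=\frac{(1-\varrho_0)^{2n+1}}{\prod_l\tau_l}.$$
With $d_l(z)=(z-1)^2+z\tau_l$, the polynomial of Lemma 3 is
$$\chi(z)=(z-q)\prod_ld_l(z)+(z-1)^2\sum_je_j^2\prod_{l\ne j}d_l(z).$$
At $z=e^{\pm it_j}$ we have $d_l(z)=z(\tau_l-\tau_j)$ and $(z-1)^2=-z\tau_j$. Hence
$$z^{-n}\chi(z)=-\tau_je_j^2\prod_{l\ne j}(\tau_l-\tau_j)=(-1)^j|z-\varrho_0|^{2n+1}=z^{-n}(z-\varrho_0)^{2n+1},$$
where the last equality uses $f(t_j)=j\pi$. By the choice of $q$, the polynomials $\chi$ and $(z-\varrho_0)^{2n+1}$ also agree at $z=1$. They are monic of degree $2n+1$ and agree at $2n+1$ points, so they are equal.

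Evaluating at $z=0$ gives $q=\varrho_0^{2n+1}+\sum_je_j^2>0$. Since also $q<1$, these data define an admissible neutral bridge. In the direct sum of $k$ copies we have $\vartheta_k=t_1$, and $f(t_1)=\pi$ reads $\Theta(\vartheta_k,\varrho_0)=\gamma_k$. By (5), this is equality in (3). ∎

For fixed $t\in(0,\pi)$, we have $f(t)\to(2n+1)(\pi+t)/2-nt>\pi$ as $\varrho_0\to1$. Thus $t_1\to0$, and equality in (3) gives the limit stated after Theorem 2.

### C.4 Proof of Corollary 1

Take $n=1$ in Appendix C.3. Comparing the constant and quadratic coefficients in
$$(z-q)\big((z-1)^2+z\tau_1\big)+e_1^2(z-1)^2=(z-\varrho_0)^3$$
gives $\tau_1=2-3\varrho_0+\varrho_0^3=(1-\varrho_0)^2(2+\varrho_0)$. This is a decreasing bijection from $(0,1)$ onto $(0,2)$. So for a scalar game with $\sigma_1<\sqrt2$, the neutral bound (3) equals $\varrho_\triangle$ and is attained.

A separable bridge splits (1) into $r$ scalar games. The game with $\sigma_1$ forces $\varrho\ge\varrho_\triangle$, and using the optimal scalar bridge in each game attains this value. If $\sigma_1=\sigma_r$, Theorem 1 with $k=r$ has $\gamma_r=(\vartheta_1+\pi)/3$, as in the scalar case, so it gives the same bound for every admissible neutral bridge.

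Finally, consider an admissible separable bridge with $\varrho<1$. Theorem 1 gives $\sigma_r<2$. Applied to the first scalar game, it gives $1-\varrho\le2\sigma_1<4/\kappa$. ∎

## Appendix D. Details and Proofs in Sections 4.2 and 5

### D.1 Proof of Theorem 3

**Lemma 5.** *Let $\varrho_0\in(0,1)$. Let $\mathbf Z$ be a real invertible $r\times r$ matrix with $\|\mathbf Z\|<1$ and spectral radius at most $\varrho_0$. Suppose that $\mathbf J:=2\mathbf I-\mathbf Z-\mathbf Z^\top-\mathbf A^\top\mathbf A$ satisfies*
$$0\prec\mathbf J\preceq\varrho_0(\mathbf I-\mathbf Z\mathbf Z^\top).$$
*Then there is an admissible neutral bridge with $m=r$, $\varrho\le\varrho_0$ and $\|\mathbf M\|\le12$.*

*Proof. Step 1: the auxiliary matrices.* Put $\mathbf G=(\mathbf Z\mathbf Z^\top)^{-1}-\mathbf I\succ0$. Write $\mathbf J^{-1/2}\mathbf G\mathbf J^{-1/2}=\mathbf O^\top\mathbf P^{-1}\mathbf O$, with $\mathbf O$ orthogonal and $\mathbf P=\operatorname{diag}(p_j)\succ0$. Then $\mathbf R=\mathbf O\mathbf J^{1/2}$ satisfies
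$$\mathbf R^\top\mathbf R=\mathbf J,\qquad\mathbf R^\top\mathbf P^{-1}\mathbf R=\mathbf G .$$
It follows that
$$\mathbf P+\mathbf R\mathbf R^\top=\mathbf R(\mathbf G^{-1}+\mathbf I)\mathbf R^\top=\mathbf R(\mathbf I-\mathbf Z\mathbf Z^\top)^{-1}\mathbf R^\top .$$
By the hypothesis on $\mathbf J$, this matrix has its eigenvalues in $(0,\varrho_0]$.

*Step 2: a factorization.* Let $\mathbf R_j$ be the $j$-th row of $\mathbf R$, and let $\mathbf V$ have rows $\mathbf V_j=p_j^{-1/2}\mathbf R_j(p_j\mathbf I-\mathbf Z)$. Put $\Phi(z)=\mathbf I-\mathbf R^\top(z\mathbf I-\mathbf P)^{-1}\mathbf R$. We claim that
$$(z\mathbf I-\mathbf Z^\top)\,\Phi(z)\,(z\mathbf I-\mathbf Z)=(z-1)^2\mathbf I+z\mathbf A^\top\mathbf A-z\mathbf V^\top(z\mathbf I-\mathbf P)^{-1}\mathbf V. \tag{10}$$
Both sides have at most simple poles, located at the $p_j$. On either side, index $j$ contributes the residue $-p_j\mathbf V_j^\top\mathbf V_j$. At infinity, both sides are $z^2\mathbf I+z(\mathbf A^\top\mathbf A-2\mathbf I)+O(1)$, because $\mathbf Z+\mathbf Z^\top+\mathbf R^\top\mathbf R=2\mathbf I-\mathbf A^\top\mathbf A$. Their difference is thus constant. At $z=0$, the left side is $\mathbf Z^\top(\mathbf I+\mathbf G)\mathbf Z=\mathbf I$, and the right side is also $\mathbf I$. This proves (10).

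*Step 3: the bridge.* Set $\mathbf E=\mathbf V\mathbf A^{-1}$ and $\mathbf Q=\mathbf P+\mathbf E\mathbf E^\top\succ0$. Since $\mathbf P+\mathbf R\mathbf R^\top\prec\mathbf I$, a Schur complement argument gives $\Phi(1)\succ0$. Then (10) at $z=1$ gives $\mathbf I-\mathbf E^\top(\mathbf I-\mathbf P)^{-1}\mathbf E\succ0$. By Schur complements again, this means $\mathbf Q\prec\mathbf I$. So $(\mathbf Q,\mathbf E)$ defines an admissible neutral bridge.

*Step 4: its spectrum.* Let $\mathbf g(z)=\mathbf I+\mathbf E^\top(z\mathbf I-\mathbf Q)^{-1}\mathbf E$. The Woodbury and determinant formulas give
$$\mathbf g^{-1}=\mathbf I-\mathbf E^\top(z\mathbf I-\mathbf P)^{-1}\mathbf E,\qquad\det(z\mathbf I-\mathbf Q)\det\mathbf g=\det(z\mathbf I-\mathbf P).$$
In Lemma 3 we have $\mathbf T=(z-1)^2\mathbf g+z\mathbf A\mathbf A^\top$. Using (10),
$$
\begin{aligned}
\chi(z)&=\det(z\mathbf I-\mathbf P)\,\det\big((z-1)^2\mathbf I+z\mathbf A^\top\mathbf g^{-1}\mathbf A\big)\\
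&=\det(z\mathbf I-\mathbf Z)^2\,\det(z\mathbf I-\mathbf P)\det\Phi(z)\\
&=\det(z\mathbf I-\mathbf Z)^2\,\det(z\mathbf I-\mathbf P-\mathbf R\mathbf R^\top).
\end{aligned}
$$
Hence $\varrho\le\varrho_0$.

*Step 5: the norm.* From $\mathbf E\mathbf E^\top\preceq\mathbf Q\prec\mathbf I$, the matrices $\mathbf E$, $\mathbf B\mathbf C=\mathbf B^{1/2}\mathbf Q^{-1/2}\mathbf E$ and $\mathbf C^\top\mathbf B\mathbf Q=\mathbf E^\top(\mathbf B\mathbf Q)^{1/2}$ have norm at most $1$. Lemma 4 gives $\|\mathbf A\|<2$, so $\|\mathbf I-\mathbf K-\mathbf E^\top\mathbf E\|\le4$. Adding the norms of the blocks in (6) gives $\|\mathbf M\|\le12$. ∎

We now prove the theorem. With $\eta=1$, we have $a=\Lambda/5$, and the hypothesis reads $\bar\Lambda^2\le a$. In particular, $a\le1/25$.

Let $\mathbf S$ be the shift matrix and $\mathbf L=2\mathbf I+\mathbf S+\mathbf S^\top$. The eigenvalues of $\mathbf L$ are
$$\ell_k=4\sin^2\frac{k\pi}{2r+2},\qquad\text{so that}\qquad\frac{k^2}{r^2}<\ell_k\le\frac{\pi^2k^2}{r^2}.$$
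Conjugate $\mathbf S$ by an orthogonal matrix so that the eigenvector of $\mathbf L$ for $\ell_k$ is the right singular vector of $\mathbf A$ for $\sigma_k$. For every $k$,
$$2a^2\ell_k\le\frac{2\pi^2}{25}\cdot\frac{\Lambda^2k^2}{r^2}\le\sigma_k^2\le\frac{\bar\Lambda^2k^2}{r^2}<a\ell_k .$$
Therefore $2a^2\mathbf L\preceq\mathbf A^\top\mathbf A\prec a\mathbf L$.

Take $\mathbf Z=\mathbf I-a(\mathbf I+\mathbf S)$ and $\varrho_0=1-a$. Every eigenvalue of $\mathbf Z$ equals $\varrho_0$. Since $\mathbf S\mathbf S^\top\preceq\mathbf I$,
$$\mathbf I-\mathbf Z\mathbf Z^\top=a\mathbf L-a^2(\mathbf I+\mathbf S)(\mathbf I+\mathbf S)^\top\succeq a(1-a)\mathbf L\succ0 .$$
Here $\mathbf J=a\mathbf L-\mathbf A^\top\mathbf A$, and
$$0\prec\mathbf J\preceq a(1-2a)\mathbf L\preceq a(1-a)^2\mathbf L\preceq\varrho_0(\mathbf I-\mathbf Z\mathbf Z^\top).$$
Lemma 5 gives a bridge with $\varrho\le1-a$.

For the finite-time bound, write the Schur form of $\mathbf M$ as a diagonal matrix of norm at most $1-a$ plus a strictly triangular matrix of norm at most $13$. In the expansion of its $t$-th power, every product with $3r$ or more strictly triangular factors vanishes. Hence
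$$\|\mathbf M^t\|\le\sum_{j<3r}\binom tj(1-a)^{t-j}\,13^j\le(26/a)^{3r}\,(1-a+a/2)^t .\qquad∎$$

### D.2 Proof of Corollary 2

We use Szarek's estimates [14]. There are absolute constants $C,c>0$ such that, for $1\le k\le r/2$ and $s>0$,
$$\mathbb P(\sigma_k\le sk/\sqrt r)\le(Cs)^{k^2},\qquad\mathbb P(\sigma_k>Ck/\sqrt r)\le Ce^{-ck^2}.$$
We also use the standard bound $\mathbb E\sigma_r\le2\sqrt r$. If $r=1$ then $\nu=1$, so let $r\ge2$.

Choose $s$ and $k_0$, depending only on $\delta$, with $\sum_{k\ge1}(Cs)^{k^2}\le\delta/3$ and $\sum_{k\ge k_0}Ce^{-ck^2}\le\delta/3$. With probability at least $1-\delta$, the following all hold:

- $\sigma_k\ge sk/\sqrt r$ for $k\le r/2$;
- $\sigma_k\le Ck/\sqrt r$ for $k_0\le k\le r/2$;
- $\sigma_r\le6\sqrt r/\delta$.

By monotonicity of $\sigma_k$, every ratio $\sigma_k\sqrt r/k$ then lies between $s/3$ and $\max(Ck_0,\,12k_0/\delta)$. So $\nu$ is bounded in terms of $\delta$ alone.

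Part (a) is Theorem 3 with $\eta=\Lambda/(5\bar\Lambda^2)$, for which $a=1/(25\nu^2)$. For (b), note that $\sigma_r\ge\Lambda$ and $\sigma_1\le\bar\Lambda/r$, so $\kappa\ge r/\nu$. Corollary 1 gives $\varrho\ge1-4\nu/r$. Finally, $\|\mathbf M^t\|\ge\varrho^t$, and $1-x\ge e^{-2x}$ for $x\in[0,1/2]$. ∎

### D.3 The Original Bridge

As $\eta\to0$, the gain $(1-\varrho)/\eta$ tends to the decay rate of the gradient flow. Consider a direction with singular value $\sigma$, and measure time in units of $1/\sigma$. For the bridge of [1], the flow has characteristic polynomial $s^3+2\alpha s^2+s+\alpha$.

This polynomial has a real root $-x<0$, and then $\alpha=x(1+x^2)/(1+2x^2)$. The other two roots sum to $x-2\alpha=-x/(1+2x^2)\ge-1/(2\sqrt2)$. One of them therefore has real part at least $-1/(4\sqrt2)$.

For the rescaled bridge of Section 5.1, the polynomial is $s^3+\sqrt3s^2+s+1/(3\sqrt3)=(s+1/\sqrt3)^3$.

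### D.4 Proof of Proposition 1

Let $q_2=-1/2$, and define $q_1\in(0,1)$ by $1/(1-q_1)=4/\delta-5/3$. Put
$$h(z)=\frac{(z-1+\delta)^4}{(z-q_1)(z-q_2)}.$$
Direct computation gives $h(1)=\frac29\delta^3(12-5\delta)=\sigma_1^2$ and $h'(1)/h(1)=1$. So $h(z)-\sigma_1^2z$ has a double zero at $z=1$, and partial fractions give
$$h(z)=\sigma_1^2z+(z-1)^2\Big(1+\frac{w_1}{z-q_1}+\frac{w_2}{z-q_2}\Big),\qquad w_j=\frac{(q_j-1+\delta)^4}{(q_j-1)^2(q_j-q_{3-j})}.$$
We have $w_1\ge0\ge w_2$, so the numbers $C_j=\sqrt{w_j/(q_j(1-q_j))}$ are real. Take $\mathbf B=\operatorname{diag}(1-q_1,\,3/2)$, $\mathbf C=(C_1,C_2)^\top$ and $\mathbf D=0$. Lemma 3 does not require admissibility, and it gives $\mathbf T=h$. Hence $\chi(z)=(z-1+\delta)^4$. ∎
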